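# Near-Optimal Identity Testing of Ising Models in Symmetrized KL via Thermal Fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity testing asks whether samples come from a given reference distribution. Daskalakis, Dikkala and Kamath posed this problem for Ising models on $n$ spins, with distance $\varepsilon$ measured in symmetrized Kullback–Leibler divergence. They proved a lower bound of $\Omega(n/\varepsilon)$ samples, whereas their general test uses $\tilde O(n^2/\varepsilon^2)$ samples even when degrees and weights are bounded. We close this gap, up to one logarithm, for all models of bounded $\ell_1$-width $\lambda$. For every fixed $\lambda$, on any graph and on either side of any phase transition, $O((n/\varepsilon)\log(n/\varepsilon))$ samples suffice. The test runs in polynomial time in the original input model. For growing width it uses $\tilde O(e^{\lambda}n/\varepsilon+e^{8\lambda}n)$ samples. Finally, we show that the exponent in the factor $e^{\lambda}$ is sharp, by a construction with many coexisting Curie–Weiss phases.

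## 1 Introduction

Before a graphical model is used for inference, one would like to check it against data. Given a reference model $Q$ and samples from an unknown model $P$, the task is to decide whether $P=Q$ or $P$ is far from $Q$. Daskalakis, Dikkala and Kamath [8] studied this problem for Ising models,
$$P(x)\ \propto\ \exp\Big(\tfrac12 x^\top A x+h^\top x\Big),\qquad x\in\{\pm1\}^n,$$
where $A$ is symmetric with zero diagonal. They measured distance by the *symmetrized KL divergence*
$$J(P,Q)=\mathsf{KL}(P\|Q)+\mathsf{KL}(Q\|P).$$
A test for $J$ is also a test for either KL divergence and for total variation.

Their bounds leave a polynomial gap. The lower bound is $\Omega(n/\varepsilon)$. For maximum degree $d$, largest coupling $\beta_{\max}$ and largest field $h_{\max}$, the general upper bound is $\tilde O(n^2(d^2\beta_{\max}^2+h_{\max}^2)/\varepsilon^2)$. Their improvements for identity testing require a forest or high temperature. Low temperature brings two difficulties. Pairwise statistics can fluctuate together, which inflates the variance of quadratic test statistics. Moreover, $\log(P/Q)$ can be polynomially large on a rare phase, so events that few samples ever visit can determine $J$.

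In this work, we estimate $J$ itself. It is the inner product of a difference of parameters and a difference of moments. The parameter difference can be read from the thermal fluctuations of single spins, with noise that is bounded in every direction at every temperature. Consequently only the *trace* of the covariance of the moments matters, and this trace is always $O(n^2)$.

### 1.1 Our Contributions

- **Near-linear Testing at Every Temperature.** In Section 3.1, we show that for every fixed width the sample complexity lies between $\Omega(n/\varepsilon)$ and $O((n/\varepsilon)\log(n/\varepsilon))$. We make no assumption on the graph, the signs of the couplings, or mixing.
- **An Efficient Test.** The test, given in Section 2, runs in polynomial time from the parameters and the node and edge marginals of $Q$. This is the input assumed in [8].
- **Sharp Dependence on the Width.** In Section 3.2, we determine the sample complexity for width $\lambda=\alpha\log n$ and accuracy $\varepsilon=n^{-\beta}$, where $7\alpha\le\beta<1$. It equals $n^{1+\alpha+\beta+o(1)}=(e^\lambda n/\varepsilon)^{1+o(1)}$.

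Earlier work and the origins of our tools are discussed in Appendix A. All proofs are in Appendix B.

## 2 Bounded-Width Models and the Test

### 2.1 The Testing Problem

The *local field* of an Ising model $R$ at site $i$ is $f_i^R(x)=h_i+\sum_jA_{ij}x_j$. Its *width* is $\max_i\big(|h_i|+\sum_j|A_{ij}|\big)$. Let $\mathcal I(n,\lambda)$ be the set of models on $n$ spins of width at most $\lambda$. Throughout, $n\ge4$, $\lambda\ge1$ and $0<\varepsilon\le1$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm unless stated otherwise.

A test for $Q\in\mathcal I(n,\lambda)$ receives independent samples from some $P\in\mathcal I(n,\lambda)$. With probability at least $2/3$, it must accept if $P=Q$ and reject if $J(P,Q)\ge\varepsilon$. Let $m^\star(n,\lambda,\varepsilon)$ be the least number of samples for which every $Q$ has such a test, regardless of running time.

We write $\ell=\log(P/Q)$ and $\delta_i=f_i^P-f_i^Q$. Then $\ell$ is a quadratic polynomial with gradient $\delta=(\delta_i)_i$, and $J=\mathbb E_P\ell-\mathbb E_Q\ell$.

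### 2.2 Thermal Scores

Define the *score* of $R$ at site $i$ by
$$w_i^R(x)=\frac{x_i}{2R(x_i\mid x_{-i})}=\frac{x_i}{2}\Big(1+e^{-2x_if_i^R(x)}\Big).\tag{1}$$
Let $\partial_iF=\frac12(F|_{x_i=1}-F|_{x_i=-1})$. Summing over $x_i$ gives
$$\mathbb E_R[w_i^RF]=\mathbb E_R[\partial_iF].\tag{2}$$
In particular, $w_i^Ru$ has mean zero under $R$ whenever $u$ does not depend on $x_i$.

**Lemma 1 (Score bounds).** *There is an absolute constant $C_0\ge1$ such that the following hold for all $R\in\mathcal I(n,\lambda)$, with $V=C_0\lambda e^{2\lambda}$ and $\kappa=9nV$.*

1. **(Variance)** *If each $u_i$ is affine and does not depend on $x_i$, then $\mathbb E_R\big(\sum_iw_i^Ru_i\big)^2\le V\sum_i\mathbb E_Ru_i^2$.*
2. **(Leverage)** *Every affine $u$ satisfies $\max_xu(x)^2\le\kappa\,\mathbb E_Ru^2$.*

### 2.3 Estimating the Divergence

**Whitening.** Let $z(x)\in\mathbb R^{n+1}$ and $z_i(x)\in\mathbb R^n$ be the vectors $(1,x)$ and $(1,x_{-i})$, each multiplied by the inverse square root of its second-moment matrix under $Q$. Thus $\mathbb E_Qzz^\top=I$ and $\mathbb E_Qz_iz_i^\top=I$. By Lemma 1, $\|z\|^2$ and $\|z_i\|^2$ are at most $\kappa$. We write $\delta_i=\langle v_i,z_i\rangle$ and $v=(v_i)_i$.

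**The divergence as an inner product.** Define
$$\phi_i(x)=\tfrac12\,\mathbb E_{Y\sim Q}\big[(x_i-Y_i)(z_i(x)+z_i(Y))\big].$$
This involves only the first and second moments of $Q$, and $\mathbb E_Q\phi_i=0$ by antisymmetry. Since $\ell$ is quadratic, $\ell(x)-\ell(y)=\frac12\langle x-y,\delta(x)+\delta(y)\rangle$. Hence
$$\sum_i\langle v_i,\phi_i(x)\rangle=\ell(x)-\mathbb E_Q\ell.\tag{3}$$
In particular, $J=\sum_i\langle v_i,\mathbb E_P\phi_i\rangle$.

The vectors $v_i$ are unknown, but $\mathbb E_P[w_i^Q\mid x_{-i}]$ equals $\delta_i(x)$ to first order. We therefore express an estimate of $\mathbb E_P\phi_i$, up to a small residual, as a linear combination of fresh vectors $z_i(X_t)$. We then apply the same coefficients to the scores $w_i^Q(X_t)$. Two preliminary checks reject the alternatives for which this linearization could fail.

**Algorithm 1.** Draw five independent batches of $m$ samples. Set $\eta=4\log m/m$ and $\gamma=C_1\sqrt{\kappa\log m/m}$, for a large absolute constant $C_1$.

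1. **(Covariance check)** Let $\widehat\Gamma$ be the average of $zz^\top$ over batch 1. Reject if $\|\widehat\Gamma-I\|_{\rm op}>1/4$.
2. **(Local-field check)** Let $\psi=(w_i^Qz_i)_i\in\mathbb R^{n^2}$. Let $T$ be the inner product of the averages of $\psi$ over batches 2 and 3. Reject if $T>10Vn/m$.
3. **(Divergence estimate)** Let $r_i^0$ be the average of $\phi_i$ over batch 4, and let $X_1,\dots,X_m$ be batch 5. For $t=1,\dots,m$ and every $i$, set
$$u_i^t=\langle r_i^{t-1},z_i(X_t)\rangle,\qquad r_i^t=r_i^{t-1}-\eta\,u_i^t\,z_i(X_t).$$
Put $Z=\eta\sum_{t,i}u_i^t\,w_i^Q(X_t)$. Reject if $\sum_i\|r_i^0\|^2>400n^2/m$, if $\max_{t,i}|u_i^t|>\gamma$, or if $Z>\varepsilon/4$.

Accept if no step rejects. The number of arithmetic operations is polynomial in $n$ and $m$.

## 3 Sample Complexity Results

### 3.1 Near-linear Testing at Every Temperature

**Theorem 1 (Identity testing for bounded width).** *There is an absolute constant $C$ with the following property. Let $P,Q\in\mathcal I(n,\lambda)$, and let $m\ge3$ satisfy*
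$$\frac{m}{\log m}\ \ge\ Cn\Big(\frac{\sqrt\lambda\,e^{\lambda}}{\varepsilon}+\lambda^6e^{8\lambda}\Big).\tag{4}$$

1. **(Completeness)** *If $P=Q$, Algorithm 1 accepts with probability at least $0.9$.*
2. **(Soundness)** *If $J(P,Q)\ge\varepsilon$, it rejects with probability at least $0.9$.*
3. **(Near-optimality)** *For every fixed $\lambda$,*
$$\Omega(n/\varepsilon)\ \le\ m^\star(n,\lambda,\varepsilon)\ \le\ O\big((n/\varepsilon)\log(n/\varepsilon)\big).$$

The lower bound in assertion (3) is due to [8], and it already holds for the uniform reference. Thus phase coexistence and slow mixing cost at most a logarithmic factor at any fixed width. This covers, for example, the Curie–Weiss model at every fixed temperature and all spin glasses with bounded degrees and weights.

### 3.2 Extension to Growing Width

A spin can oppose its local field with probability as small as about $e^{-2\lambda}$. This suggests a cost of $e^{2\lambda}$ for any method that relies on thermal fluctuations. The leading term of (4) pays only the square root, because only one factor of the inner product is estimated from those fluctuations. No test improves on this exponent.

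**Theorem 2 (The factor $e^\lambda$ is necessary).** *Fix $\alpha>0$ and $\beta<1$. Let $\lambda=\alpha\log n$ and $\varepsilon=n^{-\beta}$, with $n\to\infty$.*

1. **(Lower bound)** *If $\beta\ge2\alpha$, then $m^\star(n,\lambda,\varepsilon)\ge n^{1+\alpha+\beta-o(1)}$.*
2. **(Exact exponent)** *If $\beta\ge7\alpha$, then $m^\star(n,\lambda,\varepsilon)=n^{1+\alpha+\beta+o(1)}$.*

In the hard reference model, $O(\log n)$ Curie–Weiss blocks select one of $n^{1-o(1)}/\varepsilon$ phases. A weak field makes half of these phases rare. Each phase is displayed, with thermal noise, as a pair of Hadamard patterns. An alternative adds weak couplings that strongly suppress a sparse random set of rare phases. We choose the strength so that neither the missing phases nor the traces they leave in the noise can be detected.

**Remark 1.** The bound of [8] is polynomial in the interaction strength and at least quadratic in $n$. Theorem 2 shows that no bound of the form $\mathrm{poly}(\lambda)\,n^{1+o(1)}/\varepsilon$ holds.

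## 4 Limitations and Conclusion

For every fixed width, we have determined the sample complexity of identity testing in symmetrized KL up to one logarithm. We do not know whether that logarithm is needed. The exponent $8$ in (4) is not optimized, so our bounds on the width dependence match only in the range of Theorem 2(2).

The running time, though not the sample bound, relies on being given the pairwise marginals of $Q$. We also assume that both models have bounded width, fields included. We do not treat the two-sample problem, in which the scores of $Q$ would themselves have to be estimated.

---

# Appendix

## A Related Works

The closest work is [8]. Besides the general bound quoted in the introduction, it gives two identity tests for models without external fields. One uses $\tilde O(n^{10/3}\beta_{\max}^2/\varepsilon^2)$ samples under Dobrushin's condition, and the other is near-linear for forests. Near-linear independence tests for high-temperature ferromagnets appear in [11] and [8]. To our knowledge, no published identity test in symmetrized KL is near-linear for all bounded-width models.

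Near-linear tests are known for bounded-degree Bayesian networks under structural assumptions [5, 9]. They are also known, given a conditional sampling oracle, for references that satisfy approximate tensorization of entropy [4]. Bezáková et al. [3] prove computational hardness at superlogarithmic width when the tester is given only the parameters of the reference. Theorem 2 is information-theoretic. Bounded width is a standard assumption in structure learning [13].

Several of our tools have precedents. Identity (2) is a discrete Stein identity, and the second step of Algorithm 1 is a Stein discrepancy test in the sense of [17]. Related scores underlie interaction screening [16]. Variance bounds for pseudo-likelihood scores that hold at all temperatures appear in [6, 7]; Lemma 1 is a version with the width dependence that we need. The recursion in the third step is a least-mean-squares update, used as in the online debiasing method of [10].

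The lower bound uses the second-moment method for sparse mixtures [12]. Encoding logical spins by phases is standard in hardness proofs [14, 3]. We tune the weights of the two Curie–Weiss phases by a field inversely proportional to the block size, a device also used in [1]. The exchange argument in Lemma 2 is that of [2].

## B Proofs from Sections 2 and 3

### B.1 Proof of Lemma 1

We drop the superscript $R$. Every single-site conditional probability is at least $e^{-2\lambda}/2$. The diagonal terms are bounded using $\mathbb E[w_i^2\mid x_{-i}]=\cosh^2f_i\le e^{2\lambda}$.

For $i\ne j$, condition on all other spins. Let $q$ be the conditional law of $(x_i,x_j)$, with marginals $q_i,q_j$, and put $\zeta=q_iq_j/q-1$. By (1), the conditional expectation of $w_iu_iw_ju_j$ is
$$\frac14\sum_{x_i,x_j}x_ix_j(1+\zeta)\,u_iu_j=\partial_ju_i\,\partial_iu_j+\frac14\sum_{x_i,x_j}x_ix_j\,\zeta\,u_iu_j.\tag{5}$$

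We claim that $|\zeta|\le O(1)\,|A_{ij}|e^{2\lambda}\sqrt{q_iq_j}$. Note that $1\le2e^{2\lambda}\sqrt{q_iq_j}$.

- If $|A_{ij}|\le1$, the claim follows because $1+\zeta=q_i(x_i)/q(x_i\mid x_j)$ lies in $[e^{-4|A_{ij}|},e^{4|A_{ij}|}]$.
- If $|A_{ij}|>1$, it follows from
$$0\le1+\zeta=\frac{\sqrt{q_iq_j}}{\sqrt{q(x_i\mid x_j)\,q(x_j\mid x_i)}}\le2e^{2\lambda}\sqrt{q_iq_j}.$$

Under the conditioning, $u_i$ depends only on $x_j$ and $u_j$ only on $x_i$. Apply $2\sqrt{q_iq_j}\,|u_iu_j|\le q_ju_i^2+q_iu_j^2$ in (5), take expectations, and sum over $i,j$. This gives
$$\mathbb E\Big(\sum_iw_iu_i\Big)^2\le V_0\sum_i\mathbb Eu_i^2+\sum_{i,j}(\partial_ju_i)^2,\qquad V_0=O(\lambda e^{2\lambda}).\tag{6}$$

Now let $u$ be affine with gradient $c$. By (2), Cauchy–Schwarz, and (6) applied to the constants $c_i$,
$$\|c\|^2=\mathbb E\Big[u\sum_ic_iw_i\Big]\le\sqrt{V_0\,\mathbb Eu^2}\,\|c\|.$$
Thus $\|c\|^2\le V_0\,\mathbb Eu^2$. Substituting this into (6) proves assertion (1) for any $V\ge2V_0$. Finally, $|u(x)|\le|\mathbb Eu|+2\sqrt n\,\|c\|\le3\sqrt{nV\,\mathbb Eu^2}$, which is assertion (2). ∎

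### B.2 Proof of Theorem 1

We choose the constant $C$ in (4) last. It ensures that $\eta\kappa\le1$ and $\gamma\le1$. Write $r^t=(r_i^t)_i$. The update gives
$$\|r_i^t\|^2\le\|r_i^{t-1}\|^2-\eta(u_i^t)^2.\tag{7}$$
Define $\omega=20\eta n\sqrt V$. By (4), $\omega\le\varepsilon/1000$.

We use the following consequence of the matrix Bernstein inequality [15]. If $\|z\|^2\le\kappa$ and $\Gamma=\mathbb E_Pzz^\top$, then with probability at least $0.99$,
$$\|\widehat\Gamma-\Gamma\|_{\rm op}\le O\left(\sqrt{\frac{\|\Gamma\|_{\rm op}\,\kappa\log n}{m}}+\frac{\kappa\log n}{m}\right)\le\frac{1+\|\Gamma\|_{\rm op}}{20}.\tag{8}$$

**Assertion (1).** Let $P=Q$. By (8), Step 1 rejects with probability at most $0.01$.

By (2) and Lemma 1, $\psi$ has mean zero and covariance at most $VI$. Hence $\mathbb ET^2\le V^2n^2/m^2$, and Step 2 rejects with probability at most $0.01$.

For Step 3, every $y\in\mathbb R^n$ satisfies $|\langle y,\phi_i(x)\rangle|\le|\langle y,z_i(x)\rangle|+\|y\|$. Therefore
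$$\mathbb E_Q\langle y,\phi_i\rangle^2\le4\|y\|^2,\qquad|\langle y,\phi_i\rangle|\le2\sqrt\kappa\,\|y\|.\tag{9}$$
This gives $\mathbb E\|r^0\|^2\le4n^2/m$, so the first criterion holds with probability at most $0.01$.

Next, condition on batch 5. The matrices $I-\eta z_iz_i^\top$ are contractions, so $u_i^t=\langle r_i^0,y\rangle$ for a fixed $y$ with $\|y\|\le\sqrt\kappa$. By (9) and Bernstein's inequality,
$$\Pr(|u_i^t|>\gamma)\le2e^{-m\gamma^2/(10\kappa)}\le m^{-3}$$
for large $C_1$. As $n\le m$, the second criterion holds with probability at most $1/m$.

Finally, condition on batch 4, with $\|r^0\|^2\le400n^2/m$. By (2), $Z$ is a sum of martingale differences. Lemma 1 and (7) give $\mathbb EZ^2\le m\eta^2V\|r^0\|^2\le\omega^2$. The third criterion thus holds with probability less than $0.01$. Adding these probabilities proves assertion (1).

**Assertion (2).** Let $J\ge\varepsilon$. We distinguish three cases.

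*Case 1: $\|\Gamma-I\|_{\rm op}>1/2$.* On the event (8), we have $\|\widehat\Gamma-I\|_{\rm op}\ge\frac{19}{20}\|\Gamma-I\|_{\rm op}-\frac1{10}>\frac14$. So Step 1 rejects.

In the other two cases $\|\Gamma-I\|_{\rm op}\le1/2$. Equivalently,
$$\tfrac12\mathbb E_Qu^2\le\mathbb E_Pu^2\le\tfrac32\mathbb E_Qu^2\quad\text{for all affine }u.\tag{10}$$
Put $s=\mathbb E_P\|\delta\|^2$, so that $\|v\|^2\le2s$. Let $s_0=C_2\lambda^2Vn/m$, for a large absolute constant $C_2$.

*Case 2: (10) holds and $s>s_0$.* We have $w_i^Q=(x_i-\tanh f_i^Q)\cosh^2f_i^Q$. The addition formula for $\tanh$ then gives
$$\mathbb E_P[w_i^Q\mid x_{-i}]=\frac{\tanh\delta_i}{1+\tanh f_i^Q\tanh\delta_i}.$$
Since $|\delta_i|\le2\lambda$ and $\tanh t\ge t/(1+t)$ for $t\ge0$, this quantity times $\delta_i$ is at least $\delta_i^2/(6\lambda)$. Hence $M=\mathbb E_P\psi$ satisfies $\langle v,M\rangle\ge s/(6\lambda)$, and so
$$\|M\|^2\ge\frac{s}{72\lambda^2}.$$

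Split $\psi=(w_i^Pz_i)_i+\psi'$. By Lemma 1 and (10), the first part has second-moment matrix at most $\frac32VI$. By (1), $|w_i^Q-w_i^P|\le e^{2\lambda}|\delta_i|$, so $\mathbb E_P\|\psi'\|^2\le e^{4\lambda}\kappa s$. The covariance matrix $K$ of $\psi$ under $P$ therefore satisfies
$$\frac{\|K\|_F}{m}\le\frac{3Vn+2e^{4\lambda}\kappa s}{m}\le\frac{\|M\|^2}{1000},$$
where the last step uses $s>s_0$ and (4).

Now $\mathbb ET=\|M\|^2$ and $\operatorname{Var}T=\|K\|_F^2/m^2+2M^\top KM/m$. By Chebyshev's inequality, $T\ge\|M\|^2/2>10Vn/m$ with probability at least $0.99$. So Step 2 rejects.

*Case 3: (10) holds and $s\le s_0$.* We first study $\widehat J=\langle v,r^0\rangle$. By (3), it has mean $J$ and variance at most $\mathbb E_P\ell^2/m$. We have $|\ell|\le4\lambda n$. Pointwise, $P\ell^2\le(1+|\ell|)(P-Q)\ell$, as one checks separately for each sign of $\ell$. Hence $\mathbb E_P\ell^2\le5\lambda nJ$, and
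$$\Pr(\widehat J<\varepsilon/2)\le\frac{20\lambda n}{mJ}\le0.01.\tag{11}$$

Now condition on batch 4. We may assume $\|r^0\|^2\le400n^2/m$, since otherwise the test rejects. Taylor expansion of (1) in the local field gives
$$w_i^Q=\delta_i+w_i^P+\delta_i\big(e^{-2x_if_i^P}-1\big)+\mathrm{Rem}_i,\qquad|\mathrm{Rem}_i|\le e^{2\lambda}\delta_i^2.$$
Write $Z=Z_0+Z_1+Z_2+Z_3$ for the corresponding four sums.

- **Signal.** The first sum telescopes to $Z_0=\widehat J-\langle v,r^m\rangle$. By (7) and (10), $\mathbb E\|r^m\|^2\le(1-\eta/2)^m\|r^0\|^2\le400n^2/m^3$. Since $\|v\|^2\le2s_0\le1$, we obtain $\mathbb E\langle v,r^m\rangle^2\le\omega^2$.

- **Thermal noise.** By (2) under $P$, $Z_1$ is a sum of martingale differences. Lemma 1, (7) and (10) give $\mathbb EZ_1^2\le\frac32\omega^2$.

- **Mixed noise.** Define $Z_2'$ by replacing $u_i^t$ with $u_i^t\mathbf 1\{|u_i^t|\le\gamma\}$ in $Z_2$. This factor does not depend on coordinate $i$ of $X_t$, and $\mathbb E_P[e^{-2x_if_i^P}\mid x_{-i}]=1$. So $Z_2'$ is a sum of martingale differences, and by (4),
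$$\mathbb E(Z_2')^2\le m\eta^2\gamma^2e^{4\lambda}ns=O\big(\omega^2e^{4\lambda}s_0\log m\big)\le\omega^2.$$

- **Curvature.** Let $Z_3'=\eta\gamma e^{2\lambda}\sum_t\|\delta(X_t)\|^2$. Then
$$\mathbb EZ_3'\le\eta\gamma e^{2\lambda}ms_0=O\Big(\omega\sqrt{\lambda^6e^{8\lambda}n\log m/m}\Big)\le\omega.$$

Unless the second criterion of Step 3 holds, $Z_2=Z_2'$ and $|Z_3|\le Z_3'$. By Markov's inequality, with probability at least $0.97$ each of $|\langle v,r^m\rangle|$, $|Z_1|$, $|Z_2'|$ and $Z_3'$ is at most $50\omega$.

Combining this with (11), with probability at least $0.96$ either one of the first two criteria holds or $Z\ge\varepsilon/2-200\omega>\varepsilon/4$. This proves assertion (2).

**Assertion (3).** The upper bound follows from (4). For completeness we give a short version of the random-matching lower bound of [8].

Let $Q$ be uniform, $k=\lfloor n/2\rfloor$, $\theta=\sqrt{2\varepsilon/k}\le1$ and $t=\tanh\theta\ge\theta/2$. For a permutation $\pi$ of $[k]$, let $P_\pi$ have coupling $\theta$ on each edge $\{i,k+\pi(i)\}$. Then $J(P_\pi,Q)=k\theta t\ge\varepsilon$.

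If $\pi^{-1}\pi'$ has $c_j$ cycles of length $j$, then $\mathbb E_Q[P_\pi P_{\pi'}/Q^2]=\prod_j(1+t^{2j})^{c_j}$. For a uniform permutation, the joint factorial moments of $(c_j)$ are at most those of independent $\mathrm{Poisson}(1/j)$ variables. So if $mt^2\le1/100$,
$$1+\chi^2\big(\mathbb E_\pi P_\pi^{\otimes m}\,\big\|\,Q^{\otimes m}\big)\le\exp\sum_{j\ge1}\frac{(1+t^{2j})^m-1}{j}\le e^{4mt^2}<1.05.$$
The total variation distance is then below $1/3$, so $m^\star=\Omega(1/t^2)=\Omega(n/\varepsilon)$. ∎

### B.3 Proof of Theorem 2

Assertion (2) follows from assertion (1) and Theorem 1, since $e^{8\lambda}\le e^\lambda/\varepsilon$ when $\beta\ge7\alpha$.

To prove assertion (1), fix $\sigma\in(0,1/2)$ and put
$$\rho=e^{-2(1-\sigma)\lambda}.$$
We will show that $m^\star\ge n^{1-o(1)}/(\varepsilon\sqrt\rho)$ and then let $\sigma\downarrow0$. Implied constants may depend on $\alpha,\beta,\sigma$. We need two intermediate results.

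The first is a gadget that transmits the sign of its input and forgets the magnitude. A *wire* has $D=\lceil2400/\alpha\rceil$ layers of $g=\lceil\log^2n\rceil$ spins, followed by one output spin. Every pair of spins in consecutive layers has coupling $\lambda/(4g)$. The output has coupling $(1-\sigma)\lambda/g$ to each spin of the last layer. The *input* is a field $\theta$ acting on each spin of the first layer.

**Lemma 2 (Wires).** *Let $\theta_0=\alpha/30$. There is $\mu=1-O(\rho)$ such that, uniformly over $|\theta|\ge\theta_0$, the output has mean $\mu\operatorname{sign}(\theta)+O(n^{-100})$.*

*Proof.* By symmetry, take $\theta\ge\theta_0$. Let $d_j$ be the number of minus spins in layer $j$, and let $\bar d_j=\min(d_j,g-d_j)$. The number of disagreeing pairs between layers $j-1$ and $j$ is
$$d_{j-1}(g-d_j)+d_j(g-d_{j-1})\ \ge\ g\max\big(\bar d_{j-1},\bar d_j,|d_j-d_{j-1}|\big).$$
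We bound the maximum below by the average of its three arguments. Relative to the all-plus configuration, the log-weight then drops by at least
$$\frac\lambda6\sum_j\bar d_j+2\theta_0\max_jd_j+\frac{2(1-\sigma)\lambda}{g}\,\#\{\text{last-layer spins that differ from the output}\}.\tag{12}$$

The sum of $\exp(-\frac\lambda{12}\sum_j\bar d_j)$ over all configurations is at most $2\big(2(1+e^{-\lambda/12})^g\big)^D=O(1)$. So an event on which (12) exceeds $\frac\lambda{12}\sum_j\bar d_j$ by at least $t$ has probability $O(e^{-t})$. We apply this to three events.

- Some $d_j\ge g/2$. Here $t=\theta_0g$, giving probability $n^{-\omega(1)}$.
- All $d_j<g/2$, and at least $D/2$ layers contain a minus. Here $t=\lambda D/24$, giving probability $O(n^{-100})$.
- All $d_j<g/2$, and the output is minus. Since $g\ge24$, we may take $t=2(1-\sigma)\lambda$, giving probability $O(\rho)$.

Thus the output has mean $1-O(\rho)$.

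Now take two independent wires with inputs $\theta,\theta'\ge\theta_0$. With probability $1-O(n^{-100})$, some layer is all-plus in both. Exchanging everything after the first such layer is a weight-preserving involution that swaps the outputs. The two output means therefore differ by $O(n^{-100})$. ∎

The second result is a general indistinguishability statement.

**Lemma 3 (Sparse tilts).** *Let $N\to\infty$. Let $h_1,\dots,h_N>-1$ be functions on a finite probability space with law $Q_0$. Suppose that $\sum_jh_j^2=O(1)$ pointwise, and that*
$$\mathbb E_{Q_0}\langle y,h\rangle^2\le\nu\|y\|^2\quad\text{for all }y\in\mathbb R^N.$$
*Let $S$ contain each index independently with probability $\eta=1/(\sqrt N\log N)$, and let $Q_S\propto Q_0\prod_{j\in S}(1+h_j)$. If $m\ge1$ and $m\nu\le1/\log^2N$, then $d_{\rm TV}(\mathbb E_SQ_S^{\otimes m},Q_0^{\otimes m})\to0$.*

*Proof.* Norms and inner products of functions are in $L^2(Q_0)$, and a bar denotes centering under $Q_0$. Put
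$$F_S=\prod_{j\in S}(1+h_j),\qquad l_S=\sum_{j\in S}h_j,\qquad H_1=\sum_jh_j,\qquad H_2=\sum_jh_j^2.$$
Pointwise, $H_2=O(1)$ and $\eta|H_1|=o(1)$. Both $\mathbb E_{Q_0}H_1^2$ and $\mathbb E_{Q_0}H_2$ are at most $N\nu$.

We first linearize. At a fixed point of the space, expand $F_S-1-l_S$ in the orthogonal monomials of the variables $\mathbf 1\{j\in S\}-\eta$. The constant term is $O(\eta^2(H_1^2+H_2))$. The $j$-th linear coefficient is $h_j\cdot O(\eta|H_1|+\eta\sqrt{H_2})$. The remaining terms have total second moment $O(\eta^2H_2^2)$. Thus
$$\mathbb E_S(F_S-1-l_S)^2=O\big(\eta^2(H_1^2+H_2)\big),$$
and hence $\mathbb E_S\|F_S-1-l_S\|^2=o(\nu)$.

We also have $\mathbb E_S(\mathbb E_{Q_0}l_S)^2\le\eta^2N\nu+\eta\nu=o(\nu)$ and $\mathbb E_S\|l_S\|^2=o(1)$. Normalizing $F_S$ therefore gives, with probability $1-o(1)$,
$$\Lambda_S:=Q_S/Q_0-1=\bar l_S+R_S,\qquad\|R_S\|^2\le\nu.\tag{13}$$

Define $y(S)\in\mathbb R^N$ by $y_j(S)=m\langle\bar l_S+2R_S,\bar h_j\rangle$. Let $K\preceq\nu I$ be the covariance matrix of $h$. Under (13), $y(S)$ is within Euclidean distance $2m\nu$ of $mK\mathbf 1_S$. With probability $1-o(1)$,
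$$\|y(S)\|_\infty\le1,\qquad\eta\|y(S)\|^2=o(1),\qquad\eta\Big|\sum_jy_j(S)\Big|=o(1).\tag{14}$$
For the first bound, each coordinate of $mK\mathbf 1_S$ has mean $o(1)$, variance at most $\eta$, and summands bounded by $1/\log^2N$. Bernstein's inequality and a union bound then apply. The second bound follows from $|S|\le2\eta N$. The third follows from $\mathbb E_S|\mathbf 1^\top mK\mathbf 1_S|\le\eta N+\sqrt{\eta N}$.

Let $\mathcal S$ be the set of $S$ that satisfy (13) and (14). For $S\in\mathcal S$ and an independent copy $S'$,
$$\mathbb E_{S'}\exp\sum_{j\in S'}y_j(S)\le\exp\Big(\eta\sum_j\big(y_j(S)+y_j(S)^2\big)\Big)=1+o(1).$$
For $S,S'\in\mathcal S$, expanding (13) gives
$$m\langle\Lambda_S,\Lambda_{S'}\rangle\le\frac12\sum_{j\in S'}y_j(S)+\frac12\sum_{j\in S}y_j(S')+m\nu.$$
By Cauchy–Schwarz, $\mathbb E\big[(1+\langle\Lambda_S,\Lambda_{S'}\rangle)^m\mid S,S'\in\mathcal S\big]\le1+o(1)$. The left side is one plus the $\chi^2$ divergence from $Q_0^{\otimes m}$ of the mixture conditioned on $\mathcal S$. As $\Pr(\mathcal S)\to1$, the lemma follows. ∎

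We now construct the hard instance.

**Step 1: patterns.** Choose an even $k$ with $p=2^k=\Theta(n/\log^6n)$. For $\xi,a\in\{\pm1\}^k$ at Hamming distance $d$, let
$$H(\xi,a)=B(d):=\sqrt2\cos(\pi d/2-\pi/4)\in\{\pm1\}.$$
The matrix $H$ is symmetric. On a character of degree $j$, its eigenvalue is
$$\sqrt2\,\mathrm{Re}\big[e^{-\mathrm i\pi/4}(1+\mathrm i)^{k-j}(1-\mathrm i)^j\big]=\pm\sqrt p.$$
Hence $H^2=pI$.

Put $c_0=(B(0)+B(k))/2$ and $c_t=(B(t)-B(t-1))/2$ for $1\le t\le k$, so that $|c_t|\le1$. Since $2d=k-\langle\xi,a\rangle$, telescoping gives
$$H(\xi,a)=\sum_{t=0}^kc_t\operatorname{sign}\big(k-2t+1-\langle\xi,a\rangle\big).\tag{15}$$
Every argument of the sign function here is an odd integer.

**Step 2: the reference model.** Choose $q=2^{k'}\in[1/\varepsilon,2/\varepsilon]$. Since $\beta<1$, we have $k'<k$ for large $n$.

Take $k+k'$ *control blocks* of odd size $G=\Theta(n/\log n)$, using at most $n/2$ spins in total. Inside each block, every pair has coupling $\lambda/(2G)$. The *left side* reads $k$ blocks and the *right side* reads $k$ blocks, with the first $k-k'$ blocks shared.

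For each side, each $\xi\in\{\pm1\}^k$ and each $0\le t\le k$, attach a wire with input
$$\theta=\frac{\lambda}{4(2k+1)}\big(k-2t+1-\langle\xi,M\rangle\big),$$
where $M\in[-1,1]^k$ lists the average spins of the blocks read by that side. This input is realized by fields and pairwise couplings. Call the outputs $Y_{\xi,t}$ on the left and $Y'_{\xi,t}$ on the right.

Finally, put a field $-\vartheta/G$ on each spin of the first block, with $\vartheta\in[0,3\log n]$ chosen below. Unused spins are isolated. This defines $Q$.

The wires use $O(n/\log^3n)$ spins. The field and wire couplings at a control spin have total magnitude $o(1)$. So each output has total weight $(1-\sigma)\lambda$, and every other spin has total weight at most $\lambda/2+o(1)$.

Call the control configuration *good* if every block average has absolute value at least $1-1/(2k)$. If a block has $j$ minority spins, aligning them raises the log-weight by at least $\lambda j/4$. So the control is bad with probability at most
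$$2k\sum_{j>G/(4k)}\binom Gje^{-\lambda j/4}\le2k\,e^{-\lambda G/(32k)}(1+e^{-\lambda/8})^G=e^{-\Omega(G)}.$$

The *phase* $(a^*,b^*)$ lists the signs of the blocks read by the two sides. Flipping a block other than the first, and relabeling the wires accordingly, preserves $Q$. So the other signs are uniform given $a_1^*$.

For $\vartheta=0$, the same symmetry gives $Q(a_1^*=1)=1/2$. For $\vartheta=3\log n$, this probability is at most $e^{-\vartheta/2}+e^{-\Omega(G)}<1/n$. By continuity, we can choose $\vartheta$ so that
$$Q(a_1^*=1)=\pi_*:=\sqrt\rho\,\log^4n.$$
A *cell* is a possible phase $(a,b)$ with $a_1=1$. There are $N=pq/2$ cells, each of probability $\pi_*/N$. Viewed as positions in a $p\times p$ matrix, they occupy $q$ entries of each nonempty row and column.

**Step 3: reading the phase from the outputs.** Define $U\in\mathbb R^p$ by
$$U_a=\frac1{\mu p}\sum_{\xi,t}H(\xi,a)\,c_t\,Y_{\xi,t},$$
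and define $U'$ from $Y'$ in the same way. Since $H^2=pI$, we always have $\|U\|,\|U'\|\le2k$. Write $U=\mathbf 1_{a^*}+e$ and $U'=\mathbf 1_{b^*}+e'$.

Condition on a good control configuration. The wires are then independent. Each input has magnitude at least $\theta_0$, and its sign is that of the corresponding term of (15). By Lemma 2, $\|\mathbb Ee\|\le n^{-90}$ and each output has variance $O(\rho)$.

The coefficients of the outputs in $\langle y,U\rangle$ have squares summing to at most $(k+1)\|y\|^2/(\mu^2p)$. With $\tau=\sqrt{\rho/p}\,\log^2n$, independence and Hoeffding's lemma give
$$\mathbb E\langle y,e\rangle^2\le\tau^2\|y\|^2,\qquad\mathbb E\exp\langle y,e-\mathbb Ee\rangle\le\exp(k\|y\|^2/p).\tag{16}$$
The same bounds hold for $e'$, which is conditionally independent of $e$.

Let $\mathcal G$ be the event that the control is good and $\|e\|_\infty,\|e'\|_\infty\le\tau$. Each $e_a$ has variance $O(\rho k/p)$ and summands of size $O(1/p)$, and $\rho p\to\infty$. Bernstein's inequality therefore gives $Q(\mathcal G^c)=n^{-\omega(1)}$.

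**Step 4: the alternatives.** Set $L=1/(\tau\sqrt q)$. Since $2\alpha\le\beta<1$,
$$L\to\infty,\qquad L^2/p\le n^{-2\alpha\sigma},\qquad L^2\tau^2=1/q,\qquad L^2\tau^4\le\pi_*/N.\tag{17}$$
Choose a random set $S$ of cells as in Lemma 3, and identify it with its $0/1$ matrix. Define
$$P_S\propto Q\,e^{\ell_S},\qquad\ell_S=-L\,U^\top SU'.$$

Call $S$ *regular* if $\eta N/2\le|S|\le2\eta N$ and every row and column has at most $\log n$ ones. The expected row sum is at most $1$, so $S$ is regular with probability $1-o(1)$. A regular $S$ has $\|S\|_{\rm op}\le\log n$. We check three properties of such an $S$.

*Width.* The tilt couples $Y_{\xi,t}$ and $Y'_{\xi',t'}$ with weight $-Lc_tc_{t'}(HSH)_{\xi\xi'}/(\mu p)^2$. The added weight at any output is at most $L(k+1)\log n/(\mu^2\sqrt p)$, which is $o(1)$ by (17). So $P_S\in\mathcal I(n,\lambda)$.

*Exceptional events.* We have $|\ell_S|\le4k^2L\log n=o(G)$. Bad controls thus contribute $o(1)$ to both $\mathbb E_Q\ell_S$ and $\mathbb E_Qe^{2\ell_S}$.

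Given a good control, apply (16) first to $e$ and then to $e'$. By (17), the conditional mean of $e^{2\ell_S}$ is at most $\exp(-2LS_{a^*b^*}+o(1))$. Hence $\mathbb E_Qe^{2\ell_S}\le2$.

Next, $L\eta\pi_*=\Theta(\varepsilon\log n)=o(1)$, so $\mathbb E_Q\ell_S=-L|S|\pi_*/N+o(1)=o(1)$. Jensen's inequality gives $\mathbb E_Qe^{\ell_S}\ge1/2$. By Cauchy–Schwarz, $P_S(\mathcal G^c)=n^{-\omega(1)}$.

*Divergence.* Consider the event that $\mathcal G$ holds and the phase lies in $S$. Its $Q$-probability is at least $\eta\pi_*/4$. On this event,
$$|U^\top SU'-1|\le2\tau\log n+|S|\tau^2=o(1),$$
so $P_S/Q\le2e^{-L/2}$. Every term of $J=\sum_x(Q-P_S)\log(Q/P_S)$ is nonnegative. Therefore, for large $n$,
$$J(P_S,Q)=\Omega(L\eta\pi_*)=\Omega(\varepsilon\log n)\ge\varepsilon.$$

**Step 5: indistinguishability.** We apply Lemma 3 with $Q_0=Q(\cdot\mid\mathcal G)$ and $h_{ab}=e^{-LU_aU'_b}-1$, indexed by cells. Then $Q_S=P_S(\cdot\mid\mathcal G)$. Put
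$$x_{ab}=\mathbf 1\{a=a^*\}\,e'_b+e_a\,\mathbf 1\{b=b^*\}+e_ae'_b.$$
On $\mathcal G$ we have $|Lx_{ab}|\le1$. Away from the cell $(a^*,b^*)$ we have $U_aU'_b=x_{ab}$, and at that cell $h_{ab}\in(-1,0)$. By Taylor expansion and (17), $h=-Lx+r$, where
$$|r_{ab}|=O\left(\mathbf 1\{(a,b)=(a^*,b^*)\}+\frac{\mathbf 1\{a=a^*\}+\mathbf 1\{b=b^*\}}{q}+\frac{\pi_*}{N}\right).\tag{18}$$
Together with (17), this gives $\sum_{a,b}h_{ab}^2=O(1)$ on $\mathcal G$.

Now let $y$ be a unit vector indexed by cells. Its row $y_{a^*\cdot}$ and its column $y_{\cdot b^*}$ each have expected squared norm $\pi_*q/N$ under $Q$. Conditioning on $\mathcal G$ costs at most a factor of $2$ in nonnegative expectations. By (16), the independence of $e$ and $e'$, and (17),
$$\mathbb E_{Q_0}\langle y,Lx\rangle^2=O\big(L^2\tau^2\pi_*q/N+L^2\tau^4\big)=O(\pi_*/N).$$
By (18) and Cauchy–Schwarz,
$$\mathbb E_{Q_0}\langle y,r\rangle^2=O\Big(\frac{\pi_*}N+\frac1q\cdot\frac{\pi_*q}N+\frac{\pi_*^2}N\Big)=O(\pi_*/N).$$

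So Lemma 3 applies with $\nu=O(\pi_*/N)$, for every $m$ up to
$$\Omega\Big(\frac N{\pi_*\log^2N}\Big)=\frac{n^{1-o(1)}}{\varepsilon\sqrt\rho}=n^{1+\beta+(1-\sigma)\alpha-o(1)}.$$
For such $m$, restricting to regular $S$ and removing the conditioning on $\mathcal G$ each change the law of the sample by $o(1)$ in total variation. Thus $Q^{\otimes m}$ is within $o(1)$ of a mixture of valid alternatives, and no test with $m$ samples succeeds. Letting $\sigma\downarrow0$ proves assertion (1). ∎
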